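# How Many LLM Calls Does Demonstration Selection Need? Tight Exponents from Short Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ of $n$ demonstrations for in-context learning (ICL) is a search over about $n^k$ prompts, and the demonstrations interact. Existing bandit guarantees assume that a surrogate fits these interactions. We determine the cost of selection under an assumption on the large language model (LLM) alone: each answer can be attributed to at most $r$ demonstrations of the prompt. With one call per query, the optimal number of calls for an $\varepsilon$-optimal prompt is
$$n^{\Theta\left(k^{r/(r+1)}\,\ln(1/\varepsilon)^{1/(r+1)}\right)}$$
for $\varepsilon\le1/k$, until the exponent saturates at order $k$. For larger $\varepsilon$ the exponent is tight up to a factor $(\ln k)^{1/(r+1)}$. The algorithm evaluates only short prompts and extrapolates with one fixed formula that works for every such LLM. The same data support instance-level selection. Methods that evaluate only full-length prompts need $\Omega(\binom nk)$ calls, while reusing queries on short prompts lowers the exponent to exactly $2r$. The key step is a structure theorem: the probability that a random vertex set is independent in a hypergraph of rank $r$ is a mixture of the corresponding probabilities for matchings.

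## 1 Introduction

The accuracy of an LLM on a new task depends on which demonstrations appear in its prompt. One can fix a single subset for the whole task (*task-level* selection) or learn a selector that picks a subset for each query (*instance-level* selection). In both cases the main cost is the number of LLM calls spent evaluating candidates.

Recent methods treat each $k$-subset as a bandit arm and share information between arms through a surrogate. CASE (Purohit et al., 2025) uses a linear surrogate. V, Levi and Anand (2026) argue that interactions between demonstrations call for a non-linear one. Their algorithm DEARICL fits a neural ranker to the rewards of individual validation queries. Its guarantee covers the arms on the final shortlist, and its confidence widths contain the unknown bias of the surrogate. This leaves open the question behind that work: *when demonstrations interact, how many calls are needed to find the best subsets in the whole pool?*

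Without an assumption the answer is of order $\binom nk$. We assume that each single answer rests on at most $r$ demonstrations, so that deleting any of the others leaves its reward unchanged. These $r$ demonstrations are unknown and vary with the query and the prompt. Since demonstrations compete for influence, even $r=1$ allows interactions of every order up to $k$.

Under this assumption the cost depends sharply on how the LLM is probed.

| Access to the LLM | Optimal exponent of $n$ |
|---|---|
| Full-length prompts only, queries reusable | $k$ |
| Short prompts allowed, one call per query | $\tilde\Theta\big(k^{r/(r+1)}\big)$ |
| Short prompts allowed, queries reusable | $2r$ |

*Table 1: Selection at constant accuracy, for $k\ge2r$.*

The middle row is our main result. It follows from an extrapolation theorem: the reward of a prompt of length $k$ is, up to $\varepsilon$, a fixed linear combination of the rewards of its sub-prompts of length about $k^{r/(r+1)}$. The coefficients depend neither on the LLM nor on the task. This gives a non-linear surrogate with a proved bias bound, and no adaptive algorithm improves the order of its exponent.

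## 2 Related Works

**Demonstration selection.** CASE and DEARICL build on the gap-index algorithms of Réda et al. (2021) and evaluate only full-length prompts. Li and Long (2026) study the overfitting caused by adaptive selection, which is a different cost. Our assumption idealizes the sparse attributions observed by Cohen-Wang et al. (2024). It holds for every stable compression scheme of size $r$ (Bousquet et al., 2020).

**Extrapolation from small sets.** The closest results concern $r=1$. Linial and Nisan (1990) showed that the probability of a union of $k$ events is approximately determined by the unions of about $\sqrt k$ of them. Kahn et al. (1996) and Buhrman et al. (1999) sharpened the dependence on the error. Chierichetti et al. (2024) proved that slates of size $\Theta(\sqrt k)$ are necessary and sufficient to predict a random utility model on $k$ items. In our terminology these results treat one lookup of arity one, and we claim no novelty for extrapolation in that case. Their proofs use the approximation of AND by univariate polynomials. For $r\ge2$ the answer depends on an unknown hypergraph, and Lemma 3.7 supplies the reduction to one variable.

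**Polynomial surrogates.** Van Doornmalen et al. (2026) determine the cost of uniformly learning a polynomial of known constant degree. The exponent $r/(r+1)$ is known as an upper bound on the approximate degree of width-$r$ DNF formulas (Ambainis, 2007; Sherstov, 2018). Those approximations are built from the formula, whereas we see only values averaged over unknown formulas. Low approximate degree also does not by itself make arm pulls efficient: see Theorem 3.6(a) and Lattimore et al. (2020).

**Techniques.** We use Russo's formula and Carleman's method of recovering an analytic function from a boundary arc. Related arc estimates appear in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). Comparing with a smaller sampling rate is an idea of Clarkson and Shor (1989), and Lemma 3.8 adapts the halving argument of Yannakakis (1991). The lower bound combines an inequality of Newman (1976) with block composition of indistinguishable distributions, as in Bogdanov et al. (2016).

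## 3 Methods

### 3.1 Problem Definition

#### 3.1.1 Selection and access to the LLM

The pool is $[n]$, and a *prompt* is a subset of size at most $k$. A query $q$, drawn from an unknown distribution, has a visible text $v$ and a hidden reward function $f_q$ from prompts to $[0,1]$. A *call* on $(q,T)$ returns a value in $[0,1]$ with mean $f_q(T)$ and independent noise.

A *selector* $\pi$ maps texts to $k$-subsets, and its value is $\rho(\pi)=\mathbb E f_q(\pi(v))$. Given a finite class $\Pi$, *top-$m$ identification* asks for $m$ selectors whose values are at least the $m$-th largest value minus $\varepsilon$. For task-level selection, $\Pi$ consists of the constant selectors, and we write $\rho(S)=\mathbb E f_q(S)$. For instance-level selection, $\Pi$ can be any finite family of rankers.

We compare three protocols.

- **Arm pulls.** Every call uses a prompt of size exactly $k$. Queries may be reused.
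- **Bandit.** Any prompt is allowed. Every call uses a fresh query.
- **Replay.** Any prompt is allowed. Queries may be reused.

Let $N_{\rm arm}$, $N_{\rm bandit}$ and $N_{\rm replay}$ be the least budgets with which a randomized adaptive algorithm solves task-level selection for $m=1$. It must succeed with probability at least $2/3$ on every instance whose functions $f_q$ lie in a given class.

#### 3.1.2 Reward classes

**Definition 3.1 (Attribution).** A *core* of a prompt $S$ is a set $B\subseteq S$ such that $f(T)=f(S)$ whenever $B\subseteq T\subseteq S$. The class $\mathcal A(r)$ consists of the functions for which every prompt has a core of size at most $r$.

The second class describes a mechanism, and gives bounds that are tight in every parameter.

**Definition 3.2 (Lookups).** A *lookup of arity $r$* is an ordered list of sets of at most $r$ demonstrations. It returns the first listed set contained in the prompt, or "none". A *$(\beta,r)$-lookup function* is computed by a decision tree that makes at most $\beta$ adaptive lookups and outputs a number in $[0,1]$. The class $\mathcal L(\beta,r)$ consists of mixtures of such functions.

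Throughout, $\beta,r\ge1$. A $(\beta,r)$-lookup function lies in $\mathcal A(\beta r)$, because the union of the returned sets is a core. Here are three examples.

- Suppose demonstrations are encoded separately and accessed through $\beta$ hard-attention operations, with arbitrary computation in between. The reward is a $(\beta,1)$-lookup function.
- A softmax head with reward $\sum_{i\in T\cup\{0\}}w_ia_i\big/\sum_{i\in T\cup\{0\}}w_i$, where $w_i>0$ and $a_i\in[0,1]$, lies in $\mathcal L(1,1)$. To see this, order the indices by independent exponential clocks of rates $w_i$.
- Suppose a query is solved exactly when the prompt contains one of several sufficient groups of at most $r$ demonstrations. The reward is a $(1,r)$-lookup function.

### 3.2 ProbeICL: Selection from Short Prompts

For a target bias $\eta\in(0,1)$, define the probe length
$$D=\min\Big\{k,\ \Big\lceil 8\,k^{\frac r{r+1}}\big(2\beta+\ln(2/\eta)\big)^{\frac1{r+1}}\Big\rceil\Big\}.\tag{1}$$
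For the class $\mathcal A(r)$, set $\beta=\lceil7r\ln(k+1)\rceil$. The coefficients $c_0,\dots,c_D$ are the explicit integrals (6) in Appendix B.

> **Algorithm 1: ProbeICL**
>
> **Input:** $k,r,\beta,\varepsilon,m$, a class $\Pi$ and a budget $N$.
>
> 1. Compute $D$ and $c_0,\dots,c_D$ for $\eta=\varepsilon/4$. Let $A=\sum_{j\le D}\binom nj$.
> 2. For $t=1,\dots,N$, draw a fresh query with text $v_t$ and a uniformly random set $T_t$ of size at most $D$. Call the LLM and record the reward $Y_t$.
> 3. For each $\pi\in\Pi$, compute
> $$\hat\rho(\pi)=\frac AN\sum_{t=1}^N c_{|T_t|}\,Y_t\,\mathbf 1[T_t\subseteq\pi(v_t)].$$
> 4. Return the $m$ selectors with the largest estimates.

The calls depend neither on $\Pi$ nor on earlier outcomes, so they can run in parallel.

### 3.3 Sample Complexity Bounds

All implied constants are absolute.

**Theorem 3.3 (Extrapolation).** *Let $D$ be as in (1). There are reals $c_0,\dots,c_D$, depending only on $k,r,\beta,\eta$, with $\sum_j\binom kj|c_j|\le4^D$, such that for every $k$-set $S$ and every $f\in\mathcal L(\beta,r)$,*
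$$\Big|f(S)-\sum_{T\subseteq S,\ |T|\le D}c_{|T|}\,f(T)\Big|\le\eta .$$
*The same holds for every $f\in\mathcal A(r)$, with $\beta=\lceil7r\ln(k+1)\rceil$.*

**Theorem 3.4 (Sample complexity).** *For either reward class, every finite $\Pi$ and every $m$, ProbeICL solves top-$m$ identification with probability at least $1-\delta$ using*
$$N=O\big(n^{D}\,\varepsilon^{-2}\ln(2|\Pi|/\delta)\big)$$
*calls in the bandit protocol.*

**Theorem 3.5 (Optimal exponent).** *Let $n\ge k^3$ and $\varepsilon\le1/10$.*

*(a) For $\mathcal L(\beta,r)$ with $\beta+\ln(1/\varepsilon)\le k$,*
$$\log_nN_{\rm bandit}=\Theta\Big(k^{\frac r{r+1}}\big(\beta+\ln(1/\varepsilon)\big)^{\frac1{r+1}}\Big).$$

*(b) For $\mathcal A(r)$ with $1+\ln(1/\varepsilon)\le k$,*
$$\Omega\Big(k^{\frac r{r+1}}\ln(1/\varepsilon)^{\frac1{r+1}}\Big)\le\log_nN_{\rm bandit}\le O\Big(k^{\frac r{r+1}}\ln(k/\varepsilon)^{\frac1{r+1}}\Big).$$

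**Theorem 3.6 (Arm pulls and replay).** *Consider $\mathcal A(r)$ with $\varepsilon<1/2$, $k\ge2r$ and $n\ge2k$.*

*(a) $N_{\rm arm}\ge\frac23\binom nk-1$, already for $r=1$.*

*(b) $N_{\rm replay}\ge\frac23\big(\frac n{3k}\big)^{2r}-1$. With replay, $\tilde O\big(n^{2r}\varepsilon^{-4}\ln(2|\Pi|/\delta)\big)$ calls solve top-$m$ identification for every finite $\Pi$.*

**Proof structure.** The upper bounds for the bandit protocol rest on two lemmas. A hypergraph has *rank at most $r$* if its edges have at most $r$ vertices. An *$x$-random set* contains each vertex independently with probability $x$. Let $Q_H(x)$ be the probability that such a set is *independent* in $H$, that is, contains no edge.

**Lemma 3.7 (Mixtures of matchings).** *For every finite hypergraph $H$ of rank at most $r$ there are $p_M\ge0$ with $\sum_Mp_M\le1$ such that*
$$Q_H(x)=\sum_{M=0}^\infty p_M\,(1-x^r)^M\qquad(0\le x\le1).$$

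Note that $(1-x^r)^M$ is the independence probability of $M$ disjoint edges of size $r$.

**Lemma 3.8 (From attribution to lookups).** *On the subsets of any fixed $k$-set, every $f\in\mathcal A(r)$ agrees with a member of $\mathcal L(\lceil7r\ln(k+1)\rceil,r)$.*

Consider the expected reward of an $x$-random sub-prompt of $S$. Lemma 3.7 bounds this polynomial on a complex domain that contains $x=1$ and has a corner of angle $\pi/r$ at $x=0$. Prompts of length $D$ reveal the polynomial within distance about $D/k$ of the corner. Seen from $x=1$, that part of the boundary has harmonic measure about $(D/k)^r$. The extrapolation error is therefore roughly $\exp(-D^{r+1}/k^r)$. Full proofs are in Appendices A–E.

## 4 Results

We use the theorems to answer three questions raised by the design of DEARICL.

**RQ1: How long must the probes be to predict a full prompt?** For $\mathcal L(\beta,r)$, the length (1) is sufficient and of the optimal order. Appendix D constructs mean rewards that equal $1/2$ on all shorter probes, up to a constant factor in length, yet exceed $1/2+\varepsilon$ on a full prompt. For $\beta$ hard-attention operations the length is $\Theta\big(\sqrt{k(\beta+\ln(1/\varepsilon))}\big)$.

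The case $\beta=1$ is an approximate inclusion–exclusion theorem for hypergraphs. Let arbitrary events $E_e$ be indexed by the subsets $e\subseteq[k]$ of size at most $r$. The function $T\mapsto\Pr\big[\bigcup_{e\subseteq T}E_e\big]$ lies in $\mathcal L(1,r)$. Its values on sets of size $O\big(k^{r/(r+1)}\ln(2/\eta)^{1/(r+1)}\big)$ therefore determine the probability of the whole union to within $\eta$.

**RQ2: Does instance-level selection need different data?** No. ProbeICL makes the same kind of calls for both problems. Rankers described by $b$ bits replace the factor $\ln\binom nk$ by $O(b)$. The rankers need not model the reward correctly.

**RQ3: What is per-query feedback worth?** With full-length prompts it gives no saving in the worst case, by Theorem 3.6(a). This bound applies to CASE and DEARICL whatever surrogate they use. With short prompts, evaluating many prompts on the same query removes $k$ from the exponent altogether.

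## 5 Conclusion

We determined the order of the exponent in the number of LLM calls needed for demonstration selection when each answer rests on a few demonstrations. A single extrapolation formula attains it for both task-level and instance-level selection. In the worst case, the savings come from using short probes and from reusing queries. A better surrogate on full-length prompts cannot replace either.

## 6 Limitations

The bounds are worst-case and assume nothing about embeddings, so they do not contradict the empirical success of arm-pulling methods. We ran no experiments. We count calls and ignore the cost of searching $\Pi$. The constants are not optimized, and (1) gives $D=k$ for small prompts such as $k=5$.

Real LLMs satisfy our assumptions at best approximately. Extrapolation can amplify a uniform model error by up to $4^D$, whereas the replay algorithm does not amplify it. The factor $(\ln k)^{1/(r+1)}$ in Theorem 3.5(b) remains open, as does the case of a few calls per query.

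## Appendix A: Proof of Lemma 3.7

We allow the empty edge, in which case $Q_H=0$. Let $V$ be the vertex set and let $X\subseteq V$ be $x$-random. Russo's formula, obtained by differentiating in each vertex's probability separately, gives
$$-Q_H'(x)=\sum_{i\in V}\Pr\big[X\setminus\{i\}\text{ is independent and }X\cup\{i\}\text{ is not}\big].$$

Fix an order on the edges. Split the $i$-th event according to the first edge $e$ contained in $X\cup\{i\}$. This edge must contain $i$. The piece belonging to $e$ occurs exactly when:

1. $e\setminus\{i\}\subseteq X$;
2. $(X\setminus e)\cup(e\setminus\{i\})$ contains no edge;
3. $(X\setminus e)\cup e$ contains no edge preceding $e$.

Conditions 2 and 3 say that $X\setminus e$ is independent in the hypergraph
$$H_{e,i}=\{e'\setminus e:\ e'\in H,\ \text{and } i\notin e'\text{ or }e'\text{ precedes }e\}$$
on $V\setminus e$. It again has rank at most $r$. Condition 1 involves only the vertices of $e$, so
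$$-Q_H'(x)=\sum_{e\in H}\sum_{i\in e}x^{|e|-1}Q_{H_{e,i}}(x).$$
Substituting $x=u^{1/r}$,
$$-\frac{d}{du}Q_H(u^{1/r})=\frac1r\sum_{e\in H}\sum_{i\in e}u^{-(r-|e|)/r}\,Q_{H_{e,i}}(u^{1/r}).\tag{2}$$

Consider the finite non-negative combinations of functions $u^{-a}Q_{H'}(u^{1/r})$ on $u>0$, where $a\ge0$ and $H'$ has rank at most $r$. By (2) and the product rule, this cone is closed under $-d/du$. Each of its members is non-negative at $u=1$.

Hence $y\mapsto Q_H((1-y)^{1/r})$, which is analytic for $|y|<1$, has non-negative Taylor coefficients $p_M$ at $y=0$. Letting $y\uparrow1$ gives $\sum_Mp_M=Q_H(0)\le1$. Setting $y=1-x^r$ proves the lemma. ∎

**Complex form.** Let $|1-u|<1$, let $u^{1/r}$ be the principal root, and put $t=(1-|1-u|)^{1/r}\in(0,1]$. The Taylor series gives
$$|Q_H(u^{1/r})|\le\sum_Mp_M|1-u|^M=Q_H(t)\le1.\tag{3}$$
For a single edge of size one, this says $|1-u^{1/r}|\le1$.

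## Appendix B: Proof of Theorem 3.3

If $D=k$, take $c_k=1$ and all other coefficients zero. So assume $D<k$. By linearity and Lemma 3.8, it suffices to treat a $(\beta,r)$-lookup function $f$ on the subsets of $S$. Put
$$F(x)=\sum_{T\subseteq S}f(T)\,x^{|T|}(1-x)^{k-|T|},$$
so that $F(1)=f(S)$.

**Step 1: A growth bound.** For a leaf $\ell$ of the decision tree, let $a_\ell\in[0,1]$ be its output. Let $B_\ell$ be the union of the sets returned on its path, so $|B_\ell|\le\beta r$. Call a set *skipped* if, in some lookup on the path, it is listed before the returned set or is listed in a lookup that returned "none".

A prompt reaches $\ell$ exactly when it contains $B_\ell$ and contains no skipped set. Let $H_\ell=\{e\setminus B_\ell:e\text{ skipped}\}$, a hypergraph on $S\setminus B_\ell$ of rank at most $r$. We obtain the polynomial identities
$$F(x)=\sum_\ell a_\ell\,x^{|B_\ell|}Q_{H_\ell}(x),\qquad \sum_\ell x^{|B_\ell|}Q_{H_\ell}(x)=1.$$
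Take $u$ and $t$ as in (3), and note that $|u|\ge t^r$. Applying (3) to each leaf, and then the second identity at $t$, gives
$$|F(u^{1/r})|\le\Big(\frac{|u|}{t^r}\Big)^{\beta}\sum_\ell t^{|B_\ell|}Q_{H_\ell}(t)=\Big(\frac{|u|}{1-|1-u|}\Big)^{\beta}.\tag{4}$$

For $|z|\le1$, set
$$u(z)=\frac{3(1+z)}{3+z},\qquad x(z)=u(z)^{1/r}.$$
We have $|1-u(z)|=2|z|/|3+z|<1$ except at $z=-1$, where $u=0$. Thus $x(z)$ is analytic in the open disc and continuous on the closed disc, with $x(0)=1$ and $|1-x(z)|\le1$.

On the unit circle $|3+z|^2-4=3|1+z|^2$. For $z\ne-1$ on the circle it follows that
$$\frac{|u|}{1-|1-u|}=\frac{3|1+z|}{|3+z|-2}=\frac{|3+z|+2}{|1+z|}\le\frac6{|1+z|}.$$
By (4),
$$\big|(1+z)^\beta F(x(z))\big|\le6^\beta\qquad(|z|=1).\tag{5}$$

**Step 2: The coefficients.** Put
$$L=2\beta+\ln(2/\eta),\qquad x_0=\frac D{8k},\qquad\omega=\frac{x_0^r}5.$$
By (1), $D^{r+1}\ge8^{r+1}k^rL$, and hence $L/\omega\le D$.

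Let $\mu$ be the uniform probability measure on the unit circle. Let $\Gamma$ be the arc centred at $-1$ with $\mu(\Gamma)=\omega$. On $\Gamma$ we have $|1+z|\le\pi\omega\le1$ and $|u(z)|\le\frac32\pi\omega\le x_0^r$, so $|x(z)|\le x_0$.

The function $\varphi=L(\mathbf 1_\Gamma/\omega-1)$ is bounded and has mean zero. Its outer function
$$\Phi(z)=\exp\int\frac{\zeta+z}{\zeta-z}\,\varphi(\zeta)\,d\mu(\zeta)$$
is bounded and analytic in the disc. It satisfies $\Phi(0)=1$, and its boundary values satisfy $|\Phi|=\mathrm e^{\varphi}$ almost everywhere. Let $\Psi(z)=(1+z)^\beta\Phi(z)$, so that $|\Psi|\le \mathrm e^{D-L}$ almost everywhere on $\Gamma$. Define
$$c_j=\operatorname{Re}\int_\Gamma x(z)^j\,(1-x(z))^{k-j}\,\Psi(z)\,d\mu(z),\qquad0\le j\le D.\tag{6}$$
These numbers do not depend on $f$, and
$$\sum_j\binom kj|c_j|\le \mathrm e^D(1+x_0)^k\le \mathrm e^{9D/8}\le4^D.$$

**Step 3: The error.** The mean value property of bounded analytic functions gives
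$$f(S)=F(x(0))\Psi(0)=\operatorname{Re}\int F(x(z))\Psi(z)\,d\mu(z).$$
We split the integral into three parts.

- Off $\Gamma$ we have $|\Phi|=\mathrm e^{-L}$. By (5), this part has absolute value at most $6^\beta \mathrm e^{-L}\le\eta/2$.
- On $\Gamma$, the terms of $F$ with $|T|\le D$ contribute exactly $\sum_{|T|\le D}c_{|T|}f(T)$.
- On $\Gamma$, the remaining terms of $F$ have total modulus at most
$$\sum_{j>D}\binom kjx_0^j\le\sum_{j>D}\Big(\frac{\mathrm ekx_0}j\Big)^j\le\sum_{j>D}\Big(\frac{\mathrm e}8\Big)^j\le \mathrm e^{-D}.$$
Their contribution has absolute value at most $\mathrm e^{-D}\mathrm e^{D-L}\le\eta/2$.

The total error is at most $\eta$. ∎

## Appendix C: Sample Complexity Upper Bound

### C.1 Proof of Lemma 3.8

We have $f=\int_0^1\mathbf 1[f>\tau]\,d\tau$, and a core for $f$ is a core for each threshold function. So we may assume that $f$ takes values in $\{0,1\}$.

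Fix the $k$-set $S$, an input $T\subseteq S$ and a core $B^*$ of $T$ with $|B^*|\le r$. The decision tree maintains two families $R$ and $C$. Initially both consist of all subsets of $S$ of size at most $r$. The invariant is
$$f(T)=1\ \Rightarrow\ B^*\in R,\qquad f(T)=0\ \Rightarrow\ B^*\in C.$$
Once either family is empty, $f(T)$ is known.

While both are non-empty, consider the matrix $\big(f(B\cup B')\big)_{B\in R,\,B'\in C}$. Suppose at least half of its entries are 1. (Otherwise exchange $R$ with $C$ and 0 with 1.) Call a row *heavy* if at least a quarter of its entries are 1. The fraction $p$ of heavy rows satisfies $p+(1-p)/4\ge1/2$, so $p\ge1/3$. Make one lookup that lists the heavy rows.

- If it returns "none", delete the heavy rows from $R$. This does not delete $B^*$, because $B^*\subseteq T$.
- If it returns $B$, delete from $C$ every $B'$ with $f(B\cup B')=1$. When $f(T)=0$ we have $f(B\cup B^*)=0$, because $B^*\subseteq B\cup B^*\subseteq T$. So the invariant is preserved.

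Each lookup multiplies $|R||C|$ by at most $3/4$. This product starts at no more than $(k+1)^{2r}$, and $7\ln(4/3)>2$. It therefore reaches zero within $\lceil7r\ln(k+1)\rceil$ lookups. ∎

### C.2 Proof of Theorem 3.4

Fix $\pi$ and let $Z_t=A\,c_{|T_t|}Y_t\mathbf 1[T_t\subseteq\pi(v_t)]$. These variables are i.i.d., and
$$\mathbb EZ_t=\mathbb E_q\sum_{T\subseteq\pi(v),\,|T|\le D}c_{|T|}f_q(T).$$
By Theorem 3.3, applied to each query, this is within $\varepsilon/4$ of $\rho(\pi)$. Moreover
$$|Z_t|\le4^DA,\qquad\mathbb EZ_t^2\le A\sum_j\binom kjc_j^2\le16^DA.$$

By Bernstein's inequality and a union bound, $N=O\big(16^DA\,\varepsilon^{-2}\ln(2|\Pi|/\delta)\big)$ calls ensure that $|\hat\rho(\pi)-\rho(\pi)|\le\varepsilon/2$ for all $\pi$, with probability at least $1-\delta$. Each returned selector then has value at least the $m$-th largest value minus $\varepsilon$. Finally, $16^DA\le(16\mathrm en/D)^D\le \mathrm e^{16}n^D$. ∎

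## Appendix D: Proof of Theorem 3.5

The upper bounds follow from Theorem 3.4, since $\ln|\Pi|\le k\ln n$ and $\ln(1/\varepsilon)\le D$. For part (b) we also use $r^{1/(r+1)}\le2$. We turn to the lower bounds. In all hard instances the query text is uninformative and rewards are Bernoulli.

### D.1 Searching for a hidden family

**Lemma D.1.** *Consider a reference instance and a family of instances indexed by a random $\theta$. Suppose that under $\theta$, calls on prompts outside a family $\mathcal W_\theta$ behave as in the reference instance, and every $\varepsilon$-optimal $k$-set lies in $\mathcal W_\theta$. If $\Pr[T\in\mathcal W_\theta]\le p$ for every fixed prompt $T$, then success probability $2/3$ requires $N+1\ge2/(3p)$.*

*Proof.* Couple the run under $\theta$ with a run on the reference instance that is independent of $\theta$. The runs agree until a prompt in $\mathcal W_\theta$ is used. So success requires that one of the $N$ prompts of the reference run, or its output, lies in $\mathcal W_\theta$. This has probability at most $(N+1)p$. ∎

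### D.2 One block

Write $I_G(T)=1$ if $T$ contains no edge of $G$, and $I_G(T)=0$ otherwise. We use the following published result.

**Newman's inequality (1976).** *If $\lambda_0,\dots,\lambda_s$ are distinct non-negative reals and $P$ lies in the real span of the functions $y^{\lambda_j}$, then*
$$\sup_{0<y\le1}|yP'(y)|\le11\Big(\sum_j\lambda_j\Big)\sup_{0\le y\le1}|P(y)|.$$

**Lemma D.2.** *Let $|V|=b\ge1$ and $h=\lceil b^{r/(r+1)}/200\rceil$. There is a random pair $(G,\sigma)$, where $G$ is a hypergraph on $V$ of rank at most $r$ and $\sigma\in\{\pm1\}$, such that*
$$\mathbb E\sigma=0,\qquad\mathbb E[\sigma I_G(T)]=0\ \text{ for all }T\subseteq V\text{ with }|T|<h,\qquad\mathbb E[\sigma I_G(V)]\ge0.49.$$

*Proof.* If $h\le r$, let $\sigma$ be uniform. Let $G$ have no edges when $\sigma=1$, and a single edge of size $h$ when $\sigma=-1$.

Now let $h>r$. Then $h\ge2$, so $h\le b^{r/(r+1)}/100$. Put $\Lambda=\binom br$, and let $\mathcal P$ be the span of the functions $y^{\binom jr}$ for $0\le j<h$, where $y^0=1$. The distinct exponents sum to at most
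$$h\binom hr\le h\Big(\frac hb\Big)^r\Lambda\le10^{-4}\Lambda.$$

Suppose some $P\in\mathcal P$ is within $0.49$ of $y^\Lambda$ throughout $[0,1]$. Then
$$P(1)-P(\mathrm e^{-5/\Lambda})\ge1-\mathrm e^{-5}-0.98>0.013.$$
Integrating Newman's inequality against $dy/y$ bounds the same difference by $(5/\Lambda)\cdot11\cdot10^{-4}\Lambda\cdot1.49<0.009$. This is a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ of total variation one that annihilates $\mathcal P$ and satisfies $\int y^\Lambda d\nu\ge0.49$. Draw $y$ from $|\nu|$ and let $\sigma=\frac{d\nu}{d|\nu|}(y)$. Make each $r$-subset of $V$ an edge independently with probability $1-y$. Then $\mathbb E[\sigma I_G(T)]=\int y^{\binom{|T|}r}d\nu$, which gives all three claims. ∎

### D.3 Combining blocks

Choose a $k$-set $S^*\subseteq[n]$ uniformly at random. For an integer $1\le\xi\le k$ specified below, take disjoint blocks $V_1,\dots,V_\xi\subseteq S^*$ of size $b=\lfloor k/\xi\rfloor\ge k/(2\xi)$. Each query draws independent pairs $(G_i,\sigma_i)$ on the blocks, as in Lemma D.2. Call block $i$ *light* for $T$ if $|T\cap V_i|<h$. Note that
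$$\xi h\ge\tfrac1{400}\,k^{\frac r{r+1}}\xi^{\frac1{r+1}}.\tag{7}$$

**First construction (one lookup).** Let $\xi=\lfloor\ln(1/(2\varepsilon))\rfloor$. Since $\varepsilon\le1/10$, we have $\xi\ge1$ and $\xi\ge\frac13\ln(1/\varepsilon)$. Set
$$f_q(T)=\frac12+\frac12\prod_{i=1}^\xi\sigma_iI_{G_i}(T).$$
One lookup listing all the edges computes $f_q$. So $f_q$ lies in both $\mathcal L(1,r)$ and $\mathcal A(r)$. By independence, $\rho(T)=1/2$ whenever some block is light. On the other hand,
$$\rho(S^*)\ge\tfrac12+\tfrac12(0.49)^\xi>\tfrac12+\tfrac12\mathrm e^{-\xi}\ge\tfrac12+\varepsilon.$$

**Second construction ($\beta\ge10$ lookups).** Let $\xi=\beta$ and $U_i(T)=\sigma_i(2I_{G_i}(T)-1)$. These signs are independent, and each is computed by one lookup. A light block has $\mathbb EU_i(T)=0$, while $\Pr[U_i(S^*)=-1]\le0.01$.

Let $W\subseteq\{\pm1\}^\beta$ consist of the vectors with at most $\beta/20$ negative entries. The entropy bound gives $|W|\le2^{0.29\beta}$. Let $g$ be $\mathbf 1_W$ with its Fourier terms of degree at most $\beta/20$ removed. There are $|W|$ such terms, and each has a coefficient of size at most $|W|2^{-\beta}$. Hence $|g-\mathbf 1_W|\le2^{-0.42\beta}\le0.06$. Set
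$$f_q(T)=\tfrac12+\tfrac13\,g\big(U_1(T),\dots,U_\beta(T)\big)\in[0,1].$$

If all but at most $\beta/20$ blocks are light, every character in $g$ involves a light block, so $\rho(T)=1/2$. By Markov's inequality, $U(S^*)\in W$ with probability at least $0.8$. Therefore $\rho(S^*)\ge\frac12+\frac{0.74}3>\frac12+\varepsilon$.

### D.4 Counting calls

In both constructions, $\rho(T)=1/2$ unless $|T\cap S^*|\ge D'$, where $D'=\lceil\xi h/20\rceil$. Each call uses a fresh query. So a call with $|T\cap S^*|<D'$ returns an independent fair bit, as in the reference instance $f_q\equiv1/2$. Such a set is also not $\varepsilon$-optimal.

For a fixed prompt $T$,
$$\Pr\big[|T\cap S^*|\ge D'\big]\le\binom k{D'}\Big(\frac kn\Big)^{D'}\le\Big(\frac{k^2}n\Big)^{D'}\le n^{-D'/3}.$$
Lemma D.1 gives $N\ge\frac23n^{D'/3}-1$. The hypotheses force $k\ge4$, so $n^{D'/3}\ge4$, and hence $N\ge n^{D'/9}$.

For part (b), use the first construction and (7). For part (a), use the second construction if $\beta\ge\max\{10,\ln(1/\varepsilon)\}$, and the first otherwise. In either case $\xi\ge(\beta+\ln(1/\varepsilon))/18$, and (7) completes the proof. ∎

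## Appendix E: Proof of Theorem 3.6

**Part (a).** Let $S^*$ be a uniformly random $k$-set, and give every query the reward $f(T)=\mathbf 1[T\subseteq S^*]$. One lookup listing the singletons outside $S^*$ computes $f$, so $f\in\mathcal A(1)$. Every $k$-set other than $S^*$ has reward zero. Apply Lemma D.1 to the full-length prompts, with reference reward zero, $\mathcal W=\{S^*\}$ and $p=1/\binom nk$.

**Part (b), upper bound.** For $f\in\mathcal A(r)$,
$$f(S)=\max_{B\subseteq S,\,|B|\le r}\ \ \min_{B'\subseteq S,\,|B'|\le r}f(B\cup B').\tag{8}$$
Taking $B$ to be a core shows that the right side is at least $f(S)$. Taking $B'$ to be a core shows that it is at most $f(S)$. If cores preserve the reward only to within $\gamma$, the same argument gives (8) to within $\gamma$.

Draw $M=O(\varepsilon^{-2}\ln(2|\Pi|/\delta))$ queries. By Hoeffding's inequality, with probability at least $1-\delta/2$, every selector's average of $f_q(\pi(v))$ over them is within $\varepsilon/4$ of its value.

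For each query, estimate $f_q$ on all $O(n^{2r})$ sets of size at most $2r$. With $O(\varepsilon^{-2}\ln(Mn^{2r}/\delta))$ calls per set, all estimates are within $\varepsilon/4$ with probability at least $1-\delta/2$. The right side of (8) is 1-Lipschitz in the supremum norm. Substituting the estimates therefore gives every selector's value to within $\varepsilon/2$, which solves top-$m$ identification.

**Part (b), lower bound.** Split the pool into halves $V_1$ and $V_2$, each of size at least $\lfloor n/2\rfloor\ge\max\{k,n/3\}$. Choose independent uniformly random $r$-sets $B_1\subseteq V_1$ and $B_2\subseteq V_2$. There are two equally likely types of query.

The first type has reward $f_1(T)=\mathbf 1[\,|T\cap V_1|\ge r\,]$. The second type has the reward $f_2$ computed by one lookup with the following list:

1. all $r$-subsets of $V_1$ other than $B_1$, with reward 0;
2. the set $B_2$, with reward 1;
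3. the set $B_1$, with reward 0.

The answer "none" has reward 1. Both rewards are $(1,r)$-lookup functions, so they lie in $\mathcal A(r)$.

Let $\mathcal W=\{T:T\cap V_1=B_1,\ B_2\subseteq T\}$. Outside $\mathcal W$ we have $f_2=1-f_1$, and on $\mathcal W$ we have $f_1=f_2=1$. So $\rho=\frac12+\frac12\mathbf 1_{\mathcal W}$. The family $\mathcal W$ contains a $k$-set, because $k\ge2r$ and $|V_2|\ge k$.

Take as reference the instance with types $f_1$ and $1-f_1$. It agrees with ours outside $\mathcal W$ on every individual query, so Lemma D.1 applies even with replay. A fixed prompt contains $B_1\cup B_2$ with probability at most $(3k/n)^{2r}$, and the bound follows. ∎
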